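\documentclass[10pt]{article}
\usepackage{paralist,amsmath,amssymb,amsthm}
\usepackage[small,bf]{caption}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\Z}{\mathbf{Z}}
\newcommand{\Nat}{\mathbf{Z}_{\ge0}}
\newcommand{\F}{\mathbf{F}}

\begin{document}

\title{\textbf{Scheduling Sensors with One Spare Time Slot}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Consider sensors on the square lattice whose broadcasts affect translates of a finite set $N$. They need at least $|N|$ time slots to avoid collisions, and $|N|$ slots suffice precisely when $N$ tiles the lattice. This condition is known to be decidable, and when it holds, some optimal schedule is periodic in space. It is shown that a single spare slot destroys both properties. For every fixed $b\ge1$, it is undecidable whether $|N|+b$ slots suffice, even for (not necessarily connected) sets $N$ contained in two adjacent rows. Some such $N$ needs exactly $|N|+b$ slots and has no optimal schedule with a translational symmetry.
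\end{abstract}

\section{Introduction}
Suppose that every point of a lattice carries a sensor, and that a broadcast from the point $t$ affects the set $t+N$. We want to give each sensor one of $m$ recurring time slots so that sensors sharing a slot affect disjoint sets. Klappenecker, Lee, and Welch~\cite{klw} showed that a tiling of the lattice by $N$ yields such a schedule with $|N|$ slots, and that this is optimal. They pointed out that tilings therefore supply easy instances of a scheduling problem that is hard in general.

Most neighborhoods do not tile, so let us grant the network one spare slot. In a schedule with $|N|+1$ slots, each point is affected in all slots but one. Each slot is thus very nearly a tiling, and on average it leaves just one point uncovered per tile, however large the tile may be. One might hope that such schedules inherit the good behavior of planar tilings. The goal of this paper is to show that they do not.

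\paragraph{Related Work.}
Schedules without spare slots were first studied as storage schemes for parallel memories. Shapiro~\cite{shapiro} showed that they exist exactly when $N$ tiles, and Wijshoff and van Leeuwen~\cite{wvl} proved that they can be chosen periodic in space if $N$ is a polyomino. Bhattacharya~\cite{bha} proved that every finite set that tiles $\Z^2$ by translations has a doubly periodic tiling, and that one can decide whether a set tiles. Greenfeld and Tao~\cite{gt21} bounded the period.

The known undecidability results leave the setting of one planar tile and its translates. Berger~\cite{berger} used many tiles, and Burr~\cite{burr} considered extending partial colorings of a doubly periodic graph. Recently, Yang and Shen~\cite{ys} proved undecidability for two translational tiles in $\Z^2$. Demaine and Langerman proved it for one tile that may be rotated~\cite{dl2} and, building on~\cite{openai}, for one translational tile in $\Z^3$~\cite{dl3}. We are not aware of earlier work on decidability with a fixed positive number of spare slots.

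We borrow several familiar devices. Encoding matching rules in the boundary of a tile goes back to Golomb~\cite{golomb}. Greenfeld and Tao~\cite{gt23} store different constraints in different cosets, and a planar version of this idea, followed by counting and compactness, appears in~\cite[Lemma~2]{ys}. Labels without short additive relations are standard, and aperiodicity is deduced from undecidability by Wang's argument~\cite{wang}. Our task has two further difficulties. The uncovered area per tile must not grow with the amount of encoded information, and the sensors of all the slots must fit together to a partition of the lattice.

\paragraph{Contributions.}
Our results concern arbitrary finite neighborhoods, which need not be connected.
\begin{compactenum}[1)]
\item For every fixed $b\ge1$, we show that it is undecidable whether a neighborhood $N\subseteq\Z\times\{0,1\}$ can be scheduled with $|N|+b$ slots. This is sharp in two ways, since the problem is decidable for $b=0$ and also for neighborhoods in one row.
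\item Together with \cite{bha} and \cite{dl3}, this settles decidability for every dimension and every number of spare slots.
\item For every $b\ge1$, we show that some neighborhood in two rows needs exactly $b$ spare slots and has no optimal schedule with a translational symmetry. One cannot obtain an optimal schedule for it by enlarging it to a tile.
\end{compactenum}

\section{Spare Slots and Optimal Schedules}
A \textit{prototile} is a finite subset $N$ of $\Z^n$ containing $0$. A set $T\subseteq\Z^n$ is a \textit{packing} if the sets $t+N$ with $t\in T$ are pairwise disjoint, and a \textit{tiling} if they also cover $\Z^n$. A prototile that has a tiling is \textit{exact}. A (collision-free) \textit{schedule} with $m$ slots assigns one of $m$ slots to each point so that the points of each slot form a packing. We write $m(N)$ for the least possible number of slots. Every schedule repeats in time, so the word periodic will always refer to space.

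The $|N|$ sensors in $x-N$ all affect the point $x$, so they need distinct slots. Hence $m(N)\ge|N|$, and in the case of equality every slot is a tiling. Conversely, $m(N)=|N|$ if $N$ is exact~\cite[Theorem~1]{klw}. For a fixed integer $b\ge0$, we ask the following question.
\begin{compactenum}[\bf Q1.]
\item Given a prototile $N$, do $b$ spare slots suffice, that is, is $m(N)\le|N|+b$?
\end{compactenum}

A \textit{Wang tile} is a unit square with colored sides. A finite set $W$ of Wang tiles \textit{tiles the plane} if one can put a tile from $W$ on each point of $\Z^2$ so that touching sides have equal colors. This property is co-r.e.-complete, and hence undecidable~\cite{berger}. The \textit{density} of a set $T\subseteq\Z^2$ is $\limsup_{n\to\infty}|T\cap[-n,n)^2|/(4n^2)$.

\begin{theorem}\label{th:main}
Given an integer $b\ge1$ and a finite set $W$ of Wang tiles, one can compute a prototile $N\subseteq\Z\times\{0,1\}$ with the following properties, where $m=|N|+b$. Every packing has density at most $1/m$, and the following statements are equivalent:
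\begin{compactenum}[(a)]
\item $W$ tiles the plane;
\item there is a schedule with $m$ slots;
\item there is a packing of density $1/m$.
\end{compactenum}
\end{theorem}

The proof occupies Sections~\ref{sec:offsets}--\ref{sec:optimal}. Let us first draw the consequences.

\begin{theorem}\label{th:class}
Fix $n\ge1$ and $b\ge0$. Question \textbf{Q1} for prototiles in $\Z^n$ is decidable if $n=1$ or $(n,b)=(2,0)$, and it is co-r.e.-complete otherwise. For $n=2$ and $b\ge1$, it is co-r.e.-complete for prototiles in two adjacent rows and decidable for prototiles in one row.
\end{theorem}
\begin{proof}
By compactness, a negative answer is witnessed by a finite set of sensors, so the problem is co-r.e. For $n=1$, schedules correspond to two-sided infinite walks in a computable finite directed graph, and it suffices to look for a cycle. The number $m(N)$ does not change when $N$ is placed in a lattice of higher dimension by appending zero coordinates. This settles the case of one row and, by Theorem~\ref{th:main}, all cases with $n\ge2$ and $b\ge1$. For $b=0$, the question is whether $N$ is exact. This is decidable for $n=2$ by~\cite{bha} and co-r.e.-complete for each $n\ge3$ by~\cite[Theorem~1.1]{dl3}.
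\end{proof}

\begin{theorem}\label{th:aperiodic}
For every $b\ge1$, there is a prototile $N\subseteq\Z\times\{0,1\}$ with $m(N)=|N|+b$ such that no optimal schedule is invariant under a nonzero translation. Moreover, no exact prototile with $m(N)$ elements contains $N$.
\end{theorem}
\begin{proof}
Some $W$ tiles the plane although its prototile $N$ from Theorem~\ref{th:main} has no doubly periodic packing of density $1/m$. Otherwise, we could decide whether $W$ tiles by searching simultaneously for such a packing and for a square that $W$ cannot tile. This $N$ has a schedule with $m$ slots, and the density bound gives $m(N)=m$.

Suppose that an optimal schedule has a nonzero period. In a suitable basis of $\Z^2$, it is a sequence of rows with a common period, subject to conditions on boundedly many consecutive rows. By the pigeonhole principle, we can repeat a block of rows to get a doubly periodic schedule. One of its slots has density $1/m$, a contradiction. Finally, an exact prototile with $m$ elements containing $N$ would have a doubly periodic tiling~\cite{bha}, which would be a packing for $N$ of density $1/m$.
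\end{proof}

The plan for Theorem~\ref{th:main} is as follows. The prototile consists of a fixed number of long bars with ragged ends. In a dense packing, the sensors line up in long \textit{trains}, and nearly all uncovered points collect between the trains, see Figure~\ref{fig:row}. A train pools the small allowances of its members, and so it has room to move by an offset that carries information. To make all slots fit together, trains of different slots exchange places along the way.

\begin{figure}[htb]
$$
\cdots\;
\underbrace{\fbox{0}\fbox{0}\cdots\fbox{0}}_{k\text{ bars}}
\;\overset{\approx s}{\longleftrightarrow}\;
\underbrace{\fbox{1}\fbox{1}\cdots\fbox{1}}_{k\text{ bars}}
\;\overset{\approx s}{\longleftrightarrow}\;
\underbrace{\fbox{2}\fbox{2}\cdots\fbox{2}}_{k\text{ bars}}
\;\cdots
$$
\caption{One row of the lattice during one time slot. The prototile has one bar of each type $0,\dots,r-1$, so a train of $k$ sensors produces $r$ runs of $k$ bars. Each run is followed by a gap of about $s$. If $k=rs$, then this is one uncovered point per sensor, no matter how large $s$ is. The ragged ends that face each other across a gap compare the offsets of the trains on its two sides.}
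\label{fig:row}
\end{figure}

\section{Encoding Wang Tiles by Offsets}\label{sec:offsets}
We fix $W$ and put $r=1001$ and $Q=r+2$. The ends of the bars will be able to read information only up to small errors. In this section, we construct a code for $W$ that tolerates these errors.

\paragraph{States.}
A \textit{state} is a pair $\sigma=(p,\omega)$, consisting of a \textit{clock} $p\in\Z/10r\Z$ and a correct tiling $\omega$ of the square $\{-10r,\dots,10r\}^2$ by $W$. Let $\Sigma$ be the set of states. For $c\in\Z^2$, we write $(p,\omega)\xrightarrow{c}(p',\omega')$ if $p'=p+c_1$ and $\omega'(x)=\omega(x+c)$ whenever both sides are defined. Reversing an arrow replaces $c$ by $-c$.

Two states are \textit{adjacent} if they are joined by an arrow with $c=(\pm1,0)$. Distances between states refer to the resulting graph. The clocks of states at distance $q$ differ by at most $q$. For $d\in\Z^2$, we call $\sigma'$ a \textit{$d$-successor} of $\sigma$ if
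$$\sigma\xrightarrow{(c,d_2)}\sigma'\quad\text{for some integer $c$ with }|c-rd_1|\le3.$$

Let $[\sigma]$ be the basis vector of $\F_2^\Sigma$ belonging to $\sigma$. For $\theta\in\F_2^\Sigma$, let $\|\theta\|$ be the least number of vectors $[\sigma]+[\sigma']$, with $\sigma$ and $\sigma'$ adjacent, that add up to $\theta$, or $\infty$ if there is no such sum. This function is subadditive, and it is infinite on vectors of odd weight. We will use the following pairing principle.
\begin{compactenum}[\bf P1.]
\item If $\|[\sigma_1]+\dots+[\sigma_{2q}]\|\le C$, then the states $\sigma_i$ can be split into pairs at distance at most $C$.
\end{compactenum}
Indeed, the summands form a graph on $\Sigma$ with at most $C$ edges, and each of its components contains an even number of the $\sigma_i$, counted with multiplicity.

\paragraph{Offsets.}
Let $V=\F_2\times\F_2^\Sigma$. We call $v\in V$ even or odd according to its first component, and we denote its second component by $\bar v$. Number the pairs $(a,v)\in\Z/3\Z\times V$ by $i=1,\dots,3|V|$, so that pairs with the same $a$ are consecutive. Put $G=1000^{3|V|+1}Q|V|$ and
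$$u_{a,v}=Q\,(i+1000^i|V|)+\begin{cases}0&\text{if $v$ is even,}\\ G&\text{if $v$ is odd.}\end{cases}$$
The numbers $Q(i+1000^i|V|)$, followed by $G$, grow by a factor of at least $500$ at each step. Since $Q$ is odd and $|V|$ is a power of $2$, we obtain the following properties.
\begin{compactenum}[\bf U1.]
\item All $u_{a,v}$ are multiples of $Q$. For fixed $a$, they form a complete residue system modulo $|V|$.
\item We have $0<u_{a,v}\le0.01G$ for even $v$, and $G<u_{a,v}\le1.01G$ for odd $v$.
\item There is no integer relation $\sum c_{a,v}u_{a,v}=0$ with $0<\sum|c_{a,v}|\le100$.
\end{compactenum}

An \textit{offset of type $(a,\sigma)$} is an integer $u_{a,v'}-u_{a,v}$ with $\bar v+\bar v'=[\sigma]$. A \textit{move} is an integer $u_{a,v'}-u_{a,v}$ such that $v'$ is odd, $v$ is even, and $\bar v+\bar v'=[\sigma]+[\sigma']$ for adjacent states $\sigma,\sigma'$. Every move is at least $0.99G$. Let $M$ be the set of all finite sums of moves, including $0$.

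For $d\in\Z^2$, let $R_d$ be the set of all differences $\xi'-\xi$, where $\xi$ is an offset of some type $(a,\sigma)$, $\xi'$ is an offset of type $(a+d_2,\sigma')$, and $\sigma'$ is a $d$-successor of $\sigma$. Then $R_{-d}=-R_d$, and the elements of $R_d$ have absolute value at most $2.02G$. Put
$$J=\{\pm(1,0),\ \pm(2,0),\ \pm(-1,1),\ \pm(0,1),\ \pm(1,1)\}.$$
Let $I$ be a rectangle in $\Z^2$, or all of $\Z^2$. An \textit{edge} is a pair $(z,z+d)$ of points of $I$ with $d\in J$. It is \textit{horizontal} if $d_2=0$ and \textit{rising} if $d_2=1$. We call a function $\alpha\colon I\to\Z$ \textit{admissible} if
$$\alpha(z+d)-\alpha(z)\in R_d+M\quad\text{for every edge }(z,z+d).$$

To analyze such functions, we use formal integer combinations of the pairs $(a,v)$. The \textit{value} of a combination is obtained by substituting $u_{a,v}$ for $(a,v)$. The pairs with first entry $a$ form \textit{block} $a$. Let $\psi_a$ be the homomorphism from formal combinations to $\F_2^\Sigma$ that sends $(a,v)$ to $\bar v$ and vanishes on the other two blocks.

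\begin{lemma}\label{lem:edge}
Let $\alpha$ be admissible. For each edge $(z,z+d)$, the number $\alpha(z+d)-\alpha(z)$ is the value of a unique combination $\lambda$ of at most $12$ signed terms, called the label of the edge. Labels add up to zero along closed paths. For each horizontal or rising edge, there are a block $a$, a state $\sigma$, and a $d$-successor $\sigma'$ of $\sigma$ such that the following holds.
\begin{compactenum}[\bf E1.]
\item If the edge is horizontal, then $\lambda$ is nonzero and supported on block $a$, and $\psi_a(\lambda)$ has even weight.
\item If the edge is rising, then $\lambda$ is supported on the blocks $a$ and $a+1$, and we have $\|\psi_a(\lambda)+[\sigma]\|\le4$ and $\|\psi_{a+1}(\lambda)+[\sigma']\|\le4$.
\end{compactenum}
\end{lemma}
\begin{proof}
The conditions for the edge and its reverse give
$$\alpha(z+d)-\alpha(z)=\eta+\mu=\eta'-\mu'\quad\text{with }\eta,\eta'\in R_d\text{ and }\mu,\mu'\in M.$$
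Since $\mu+\mu'=\eta'-\eta\le4.04G$, the sums $\mu$ and $\mu'$ contain at most four moves altogether. Thus $\eta+\mu$ is a sum of at most $12$ signed terms. By \textbf{U3}, the label is unique, the identity $\eta+\mu=\eta'-\mu'$ holds formally, and labels add up to zero around triangles. Every cycle is a sum of triangles, so the same holds for closed paths.

Let $(a,\sigma)$ and $(a+d_2,\sigma')$ be the types of the offsets in $\eta$. If one of their blocks $c$ did not occur in $\eta'$, then the formal identity would give $\|\psi_c(\eta)\|\le4$. For a rising edge, this is impossible because $\psi_c(\eta)$ has weight one. For a horizontal edge, it contradicts \textbf{P1}, because $\psi_c(\eta)=[\sigma]+[\sigma']$ and the two clocks differ by at least $r-3$. Since $\eta$ and $\eta'$ use equally many blocks, they use the same ones. The moves in any other block add up to zero, so there are none, as moves are positive. Hence $\lambda$ arises from $\eta$ by adding at most four moves in the blocks of $\eta$. This gives \textbf{E2}, and it gives \textbf{E1} since $\|\psi_a(\eta)\|>4$.
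\end{proof}

The next lemma shows that admissible functions cannot drift along a row. This is what will fix the density of our packings exactly.

\begin{lemma}\label{lem:strip}
Let $\alpha$ be admissible on $\{0,\dots,n\}\times\{0,1\}$, where $n\ge1$. Then all horizontal labels in row $y$ lie in one block $\beta(y)$, all rising edges have the same $a$ in \textbf{E2}, and $\{\beta(0),\beta(1)\}=\{a,a+1\}$. Moreover,
$$|\alpha(n,0)-\alpha(0,0)|\le25G.$$
\end{lemma}
\begin{proof}
The labels of two consecutive edges in direction $(1,0)$ add up to the label of an edge in direction $(2,0)$. By \textbf{E1}, all three lie in the same block, which gives the first claim.

The labels of any two rising edges differ by a sum of horizontal labels. For a rising edge, $\psi_c(\lambda)$ has odd weight precisely when $c\in\{a,a+1\}$, and horizontal labels do not change these parities. Thus $a$ is the same for all rising edges. The label of an edge in direction $(1,0)$ is a difference of two rising labels, so $\beta(0)$ and $\beta(1)$ lie in $\{a,a+1\}$.

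Suppose that $\beta(0)=\beta(1)=c$, and let $c'$ be the other one of the two blocks. Consider the four rising edges in $\{0,1\}^2$, which have directions $(0,1)$, $(0,1)$, $(1,1)$, $(-1,1)$. Their labels agree in block $c'$. By \textbf{E2} and \textbf{P1}, their states in block $c'$ have clocks within $8$ of a common value $p$. Their states in block $c$ therefore have clocks within $11$ of $p$, $p$, $p+r$, $p-r$, in some order. The four edges form a cycle, so their images under $\psi_c$ add up to zero. By \textbf{P1}, the four states in block $c$ split into pairs at distance at most $16$, which their clocks do not allow. Hence $\beta(0)\ne\beta(1)$.

The sum of the labels along row $0$ minus the sum along row $1$ is a difference of two rising labels. The two sums lie in different blocks, so the first one has at most $24$ signed terms. The bound now follows from \textbf{U2}.
\end{proof}

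\begin{lemma}\label{lem:wang}
If there are admissible functions on arbitrarily large squares, then $W$ tiles the plane.
\end{lemma}
\begin{proof}
There are only finitely many labels, so compactness gives an admissible function on $\Z^2$. We apply Lemma~\ref{lem:strip} to all pairs of adjacent rows. A rising edge from row $y$ in direction $d$ has, by \textbf{E2}, a \textit{lower state} in block $\beta(y)$ and an \textit{upper state} in block $\beta(y+1)$. Write $\beta(y+1)=\beta(y)+\varepsilon_y$ with $\varepsilon_y=\pm1$. Then the upper state is an $\varepsilon_yd$-successor of the lower state.

Rising edges with the same lower end have labels that agree in block $\beta(y)$, so their lower states are at distance at most $8$. The same holds for upper ends and upper states. Let $\sigma^+(z)$ be the lower state of the edge $(z,z+(0,1))$, and let $\sigma^-(z)$ be the upper state of the edge $(z-(0,1),z)$. Let $z$ move one step to the right in row $y$. Comparing through the intervening edge in direction $(1,1)$, we see that the clock of $\sigma^+(z)$ increases by $\varepsilon_yr$ and that of $\sigma^-(z)$ by $\varepsilon_{y-1}r$. In both cases, the error is at most $8+3+8+3=22$.

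We claim that $\sigma^+(z)$ and $\sigma^-(z)$ are at distance at most $16$. Let $z'=z\pm(1,0)$. The four vertical edges at $z$ and $z'$ form a cycle together with two horizontal edges in the rows $y\pm1$, on which $\psi_{\beta(y)}$ vanishes. Therefore
$$\|[\sigma^+(z)]+[\sigma^-(z)]+[\sigma^+(z')]+[\sigma^-(z')]\|\le16.$$
The clocks prevent \textbf{P1} from pairing $\sigma^+(z)$ with $\sigma^+(z')$. If the claim failed, then $\sigma^+(z)$ would be within distance $16$ of both $\sigma^-(z+(1,0))$ and $\sigma^-(z-(1,0))$. Their clocks differ by at least $2r-44$, so the claim holds. Comparing the increments of the two clocks now gives $\varepsilon_y=\varepsilon_{y-1}$.

Let $\varepsilon$ be the common sign, and put $(p_z,\omega_z)=\sigma^+(\varepsilon z)$. For $z'=z+(i,1)$ with $i\in\{0,1\}$, we can pass from $(p_z,\omega_z)$ to $(p_{z'},\omega_{z'})$ by one step to an $(i,1)$-successor and at most $32$ steps to adjacent states. Hence there is an integer $c=c(z,z')$ with
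\begin{equation}\label{eq:patch}
|c-ir|\le35,\qquad p_{z'}=p_z+c,\qquad \omega_{z'}(x)=\omega_z(x+(c,1))\ \text{ for }\|x\|_\infty\le8r.
\end{equation}
The edges in directions $(0,1)$ and $(1,1)$ form a grid. Around each of its cells, the signed sum of the numbers $c$ is divisible by $10r$ and has absolute value at most $140$, so it vanishes. Thus $c(z,z')=P(z')-P(z)$ for some $P\colon\Z^2\to\Z$, and $P(z+(1,0))-P(z)$ lies between $r-70$ and $r+70$.

Place the patch $\omega_z$ with its center at $(P(z),z_2)$, and let it supply the tiles at the points $(x_1,z_2)$ with $P(z)\le x_1<P(z+(1,0))$. Every point receives exactly one tile. Suppose that $x$ is supplied by $z$, and that its right or upper neighbor $x'$ is supplied by $z'$. Then $z'-z$ is $0$, $(1,0)$, or $(i,1)$ with $|i|\le1$. So $z$ and $z'$ are joined by a path of at most three grid edges, and the centers along this path lie within $5r$ of $x'$. By~(\ref{eq:patch}), the patches of $z$ and $z'$ agree at $x'$. The tiles at $x$ and $x'$ therefore match.
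\end{proof}

\section{Construction of the Prototile}
Choose an odd multiple $s$ of $3bQ$ with $s\ge10^8G$, and put $H=4s/3$ and $k=rs/b$. Then $H$ is a multiple of $Q$, and $k$ is an odd multiple of $r$. Choose a power $w$ of $2$ with $w\ge10kH$. Then $w$ is divisible by $|V|$ and coprime to $k$. We set
$$D=kw+s\quad\text{and}\quad m=rw+b,\qquad\text{so that}\quad rD=km.$$

Let $d_1,\dots,d_{11}$ be the vectors
$$(1,0),\,(-1,0),\,(2,0),\,(-2,0),\,(1,-1),\,(-1,1),\,(0,-1),\,(0,1),\,(-1,-1),\,(1,1),\,(1,0),$$
and let $d_j=0$ for the other $j$ in the range $0\le j<r$. Every element of $J$ occurs in this list. We put $\Lambda z=(rDz_1,z_2)$ and
$$f_j=d_0+\dots+d_{j-1},\qquad o_j=(jD,0)-\Lambda f_j\qquad(0\le j\le r).$$
Then $f_r=(1,0)$, $o_0=o_r=0$, and $o_1=(D,0)$. The points $o_0,\dots,o_{r-1}$ lie in the rows $0$ and $1$, and their first coordinates are distinct multiples of $D$ of absolute value at most $3rD$.

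The \textit{types} $0,\dots,r-1$ are ordered cyclically. We first prescribe the gaps that we want to allow between a bar of type $j$ and a bar of type $j'$:
$$\Delta_{j,j'}=(H+Q\Nat)\cup
\begin{cases}
M&\text{if }j'=j,\\
s+R_{d_j}+M&\text{if }j'=j+1,\\
\emptyset&\text{otherwise.}
\end{cases}$$
These sets consist of nonnegative multiples of $Q$. Since $M+M=M$ and $2(s-3G)\ge H$, they satisfy
\begin{equation}\label{eq:compose}
\Delta_{l,j}+\Delta_{j,j'}\subseteq\Delta_{l,j'}.
\end{equation}
We realize this system by letting it act on itself, as in Cayley's theorem, with one residue class modulo $Q$ for each type. Put
$$A_j=\bigcup_{l=0}^{r-1}(l-\Delta_{l,j})\ \cup\ (r+H-Q\Nat)\ \cup\ (-1-Q\Nat),
\qquad B_j=(w+A_j)\setminus A_j.$$
The set $A_j$ contains all integers up to $-2H$ and none above $2H$. Hence $A_j\subseteq w+A_j$ and $|B_j|=w$. We call $x+B_j$ the \textit{bar} of type $j$ at \textit{position} $x$.

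\begin{lemma}\label{lem:bars}
The following statements hold for all types $j$ and $j'$.
\begin{compactenum}[\bf B1.]
\item If $\delta\in\Delta_{j,j'}$, then $A_j\subseteq\delta+A_{j'}$.
\item If $A_j\subseteq\delta+A_{j'}$ and $\delta<H$, then $\delta\in\Delta_{j,j'}$.
\item If the bars $x+B_j$ and $x'+B_{j'}$ are disjoint and $x\le x'$, then $x+w+A_j\subseteq x'+A_{j'}$ and $x'\ge x+w$.
\end{compactenum}
\end{lemma}
\begin{proof}
Statement \textbf{B1} follows from (\ref{eq:compose}) in the residue classes $0,\dots,r-1$, and from $\delta\in Q\Nat$ in the other two.

For \textbf{B2}, the number $r+H-\delta$ lies in $A_{j'}$ and exceeds $r$. It must belong to the residue class $r$, so $Q$ divides $\delta$. Since $j\in A_j$, the number $j-\delta$ lies in $A_{j'}$ and in the residue class $j$. This means that $\delta\in\Delta_{j,j'}$.

For \textbf{B3}, each $B_j$ contains all integers in $(2H,w-2H]$, so $x'\ge x+w-4H$. Suppose that $q$ lies in $x+w+A_j$ but not in $x'+A_{j'}$. Since $w\ge8H$, we have
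$$q>x'-2H\ge x+2H\quad\text{and}\quad q\le x+w+2H\le x'+w-2H.$$
Thus $q$ lies in both bars, a contradiction. This proves the inclusion, and \textbf{B2} shows that $x'-x-w$ cannot be negative.
\end{proof}

Our prototile is
$$N=\bigcup_{j=0}^{r-1}\bigl(o_j+(B_j\times\{0\})\bigr).$$
The union is disjoint, so $|N|=rw=m-b$. The set $N$ lies in two rows and is computable from $W$ and $b$. A horizontal translation makes it contain $0$. This does not change its packings, so we will ignore it.

\section{Existence of Schedules}
Since $k$ and $w$ are coprime, the progressions
$$E_q=\{kq+iw\mid 0\le i<k\},\qquad q\in\Z,$$
partition $\Z$. The only multiple of $k$ in $E_q$ is its first element. We will give $E_q$ the slot $q\bmod m$, after displacing the points of each row by a permutation that encodes a Wang tiling.

\begin{theorem}\label{th:exist}
If $W$ tiles the plane, then $N$ has a schedule with $m$ slots.
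\end{theorem}
\begin{proof}
Fix a tiling of the plane by $W$. Let $\sigma_n^y$ be the state with clock $n\bmod10r$ whose patch is the part of this tiling centered at $(n,y)$. Then $\sigma_n^y\xrightarrow{(n'-n,\,y'-y)}\sigma_{n'}^{y'}$ for all $n,n',y,y'$.

We first construct the permutation of row $y$. Write $u_v=u_{y\bmod3,\,v}$ and $\theta_n=(n\bmod2,[\sigma_n^y])\in V$. By \textbf{U1}, every integer has a unique form $x=h+u_v$ with $h$ divisible by $|V|$. Suppose that $nD\le h<(n+1)D$. Split $V$ into the pairs $\{v,v'\}$ with $v+v'=\theta_n+\theta_{n+1}$, named so that $v+\theta_n$ is odd and $v'+\theta_n$ is even. For such a pair, let $h^*$ be the least integer with
$$nD\le h^*<(n+1)D,\qquad h^*\equiv h\pmod w,\qquad k\mid h^*+u_v.$$
It exists because $D\ge kw$. We set $n(h,v)=n(h,v')=n$ if $h<h^*$, and $n(h,v)=n(h,v')=n+1$ otherwise. For all $h$ and $v$, define
$$\pi_y(h+u_v)=h+u_{v+\theta_{n(h,v)}}.$$
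Adding $\theta_n$ and adding $\theta_{n+1}$ map each pair $\{v,v'\}$ onto the same set. Hence $\pi_y$ permutes the points $h+u_v$ for each fixed $h$, and it is a permutation of $\Z$. For $x=h+u_v$, the displacement $\xi^y(x)=\pi_y(x)-x$ is an offset of type $(y\bmod3,\sigma^y_{n(h,v)})$.

We claim that
\begin{equation}\label{eq:mono}
\xi^y(x)-\xi^y(x-w)\in M\quad\text{whenever $k$ does not divide $x$.}
\end{equation}
Passing from $x-w$ to $x$ replaces $h-w$ by $h$ and keeps the element of $V$. The index $n(\cdot,\cdot)$ changes only if $h=h^*$. This is also true across the boundary of an interval $[nD,(n+1)D)$, since the index has reached $n$ by the end of the previous interval. If $h=h^*$, then $h+u_v$ is a multiple of $k$. For $x=h+u_{v'}$, the displacement increases by $u_{v'+\theta_{n+1}}-u_{v'+\theta_n}$, which is a move. This proves (\ref{eq:mono}).

We give the slot $q\bmod m$ to all points of $\pi_y(E_q)\times\{y\}$. Every point of $\Z^2$ receives exactly one slot. Fix a slot $c$. Since $km=rD$, its sensors are the points
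$$\Lambda z+(kc+iw+\xi_i(z),\,0)\qquad(z\in\Z^2,\ 0\le i<k),$$
where $\xi_i(z)=\xi^{z_2}(kc+rDz_1+iw)$. Put $n_0=\lfloor kc/D\rfloor+rz_1$. Since $0<u_v<w$, the state in the type of $\xi_i(z)$ is $\sigma_n^{z_2}$ with $n_0-1\le n\le n_0+2$. Together with (\ref{eq:mono}), this gives
\begin{equation}\label{eq:gaps}
\xi_i(z)-\xi_{i-1}(z)\in M\quad(0<i<k),\qquad \xi_0(z+d)-\xi_{k-1}(z)\in R_d\quad(d\in\Z^2).
\end{equation}

It remains to show that the bars of these sensors are disjoint. The bars of type $j$ in row $y$ come from the sensors with index $z+f_j$, where $z_2=y$. Their positions are
$$kc+(rz_1+j)D+iw+\xi_i(z+f_j).$$
List the bars of the row in the lexicographic order of $(z_1,j,i)$. Consider two successive bars, with types $j,j'$ and positions $x,x'$. If $j'=j$, then $x'-x-w\in M$ by (\ref{eq:gaps}). Otherwise $j'=j+1$ and
$$x'-x-w=s+\xi_0(z+f_{j+1})-\xi_{k-1}(z+f_j)\in s+R_{d_j}.$$
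This includes the case $j=r-1$, because $f_r=(1,0)$. In both cases, \textbf{B1} yields
$$x+A_j\subseteq x+w+A_j\subseteq x'+A_{j'}.$$
So the bars are differences of successive sets in one increasing chain, and they are pairwise disjoint. Thus each slot is a packing.
\end{proof}

\section{Optimality of the Schedules}\label{sec:optimal}
We now let $T$ be an arbitrary packing for $N$. A sensor $t\in T$ has a bar of type $j$ at position $t+o_j$. By \textbf{B3}, the positions of the bars in a row are at least $w$ apart. The \textit{gap} after a bar is the distance to the next position minus $w$, or $\infty$ if there is no next bar.

We link two sensors $t$ and $t+(w+\delta,0)$ of $T$ if $0\le\delta<H$. Their bars of any given type are then successive in their row. A \textit{train} is a maximal chain of linked sensors. It has at most $k$ members. Indeed, if $t_0,\dots,t_k$ were linked, then the bar of type $1$ of $t_0$ would come after their $k+1$ bars of type $0$, although it is only $D<(k+1)w$ to the right of $t_0$. The first sensor of a train is its \textit{head}.

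A \textit{run} $X$ consists of the bars of one type of one train. Its position is that of its first bar, $|X|$ is its number of bars, and $g(X)$ is the sum of the gaps after these bars. The next run in the row starts $|X|w+g(X)$ further to the right. We call $X$ \textit{bad} if $g(X)\ge H$.

Suppose that a run $X$ of type $j$ is not bad, and let $j'$ be the type of the next run. Then $j'\ne j$, since trains are maximal. Repeated use of \textbf{B3} gives $A_j\subseteq g(X)+A_{j'}$, so \textbf{B2} shows that
\begin{equation}\label{eq:good}
j'=j+1,\qquad g(X)-s\in R_{d_j}+M,\qquad -3G\le g(X)-s<s/3.
\end{equation}

In this section, the \textit{scaled distance} between points $x$ and $x'$ is $\max\{|x_1-x_1'|/(rD),\,|x_2-x_2'|\}$. We call a point \textit{$\rho$-clean} if no bad run has its position within scaled distance $\rho$ of it. The runs of a train have their positions within scaled distance $3$ of its head.

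\begin{lemma}\label{lem:local}
Let $t$ be a $3$-clean head.
\begin{compactenum}[(a)]
\item The train of $t$ has exactly $k$ members.
\item For each $d\in J$, there is a unique head $t^d=t+\Lambda d+(\epsilon,0)$ with $|\epsilon|<s$, and it satisfies $\epsilon\in R_d+M$.
\item On $I=\{0,\dots,n_1\}\times\{0,\dots,n_2\}$, put $t(0,0)=t$, $t(i+1,0)=t(i,0)^{(1,0)}$, and $t(i,y+1)=t(i,y)^{(0,1)}$. If all these heads are $3$-clean, then $\alpha(z)=t(z)_1-rDz_1$ is admissible on $I$.
\end{compactenum}
\end{lemma}
\begin{proof}
(a) The train has runs at the positions $t$ and $t+(D,0)$. Consider the runs of this row from the former up to, but excluding, the latter. If they have $q$ bars in all, then $kw+s=qw+\sum g(X)$. Hence $q\le k$, and $\sum g(X)<kH<w$ since none of them is bad. It follows that $q=k$ and $\sum g(X)=s$. Each $g(X)$ exceeds $s/2$ by (\ref{eq:good}), so there is only one such run.

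(b) Let $d=d_j$, and let $X$ be the run of type $j$ of the train. By (\ref{eq:good}), the next run has type $j+1$. Its train has a head $t'$ with $t'+o_{j+1}=t+o_j+(kw+g(X),0)$, that is, $t'=t+\Lambda d_j+(g(X)-s,0)$. Now use (\ref{eq:good}). Uniqueness holds because heads in a row are at least $w$ apart.

(c) We have $t(i+1,y)=t(i,y)^{(1,0)}$ by induction on $y$, since both sides are heads in the same row within $3s$ of $t(i,y)+\Lambda(1,0)$. For any edge $(z,z+d)$, the head $t(z+d)$ therefore differs from $t(z)+\Lambda d$ by a horizontal vector of length at most $2s$. So it equals $t(z)^d$, and (b) applies.
\end{proof}

\begin{theorem}\label{th:density}
Every packing for $N$ has density at most $1/m$. If some packing has density $1/m$, then $W$ tiles the plane.
\end{theorem}
\begin{proof}
Let $\Omega=[-n,n)^2\cap\Z^2$, let $\mathcal X$ be the set of runs with position in $\Omega$, and let $\nu$ be the number of bad runs in $\mathcal X$. Constants in the $O$-notation may depend on $N$ and $b$. We define the \textit{excess} of a run by
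$$e(X)=\min\{g(X),H\}-s|X|/k.$$
The intervals of length $|X|w+\min\{g(X),H\}$ that start at the positions of the runs are disjoint. Furthermore, $\sum_{X\in\mathcal X}|X|=r|T\cap\Omega|+O(n)$ and $r(w+s/k)=m$. Consequently,
\begin{equation}\label{eq:count}
m\,|T\cap\Omega|+\sum_{X\in\mathcal X}e(X)\le|\Omega|+O(n).
\end{equation}

We call a run \textit{exposed} if its position is not $10$-clean. Each bad run exposes the positions in $21$ horizontal intervals of length $20rD$, and at most $21\nu+O(n)$ of these intervals meet $\Omega$. We bound the excess separately for three kinds of runs.

First, a bad run has excess at least $H-s=s/3$.

Second, an exposed run that is not bad has excess at least $-3G$ by (\ref{eq:good}), and its excess is nonnegative if $|X|\le k/2$. The positions of runs with $|X|>k/2$ in a row are at least $D/3$ apart, so each of the intervals contains at most $60r+1$ of them. These runs contribute at least $-(180r+3)G$ per interval.

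Third, the unexposed runs in $\mathcal X$ form maximal stretches of successive runs. Two stretches in the same row are separated by one of the intervals, so there are at most $21\nu+O(n)$ stretches. By Lemma~\ref{lem:local}(a), each run in a stretch has $k$ bars, and hence $e(X)=g(X)-s$. By (\ref{eq:good}), the types increase cyclically along the stretch.

Suppose that the runs of type $0$ in a stretch have the positions $t_0,\dots,t_q$ with $q\ge1$. These points are $10$-clean heads. The distance from $t_i$ to $t_{i+1}$ is $rD$ plus the excess of the $r$ runs in between, counting the one at $t_i$. It differs from $rD$ by less than $rs\le w/10$, so $t_{i+1}=t_i^{(1,0)}$. The heads $t_i^{(0,1)}$ are $9$-clean. By Lemma~\ref{lem:local}(c), we obtain an admissible function $\alpha$ on $\{0,\dots,q\}\times\{0,1\}$. The total excess from $t_0$ up to $t_q$ equals $\alpha(q,0)-\alpha(0,0)$, which is at least $-25G$ by Lemma~\ref{lem:strip}. At most $2r$ runs of the stretch remain, and a stretch with fewer than two runs of type $0$ has at most $2r$ runs altogether. So every stretch, whatever its length, has excess at least $-(6r+25)G$.

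Since $21(186r+28)G<4\cdot10^6G\le s/25$, the three estimates and (\ref{eq:count}) give
$$m\,|T\cap\Omega|+\frac s4\,\nu\le|\Omega|+O(n).$$
Thus the density of $T$ is at most $1/m$.

Suppose that it equals $1/m$. Along a suitable sequence of $n$, we then have $|T\cap\Omega|\sim|\Omega|/m$ and $\nu=o(n^2)$. For fixed $\rho$, only $o(n^2)$ points of $\Omega$ fail to be $(\rho+1)$-clean. Hence some sensor is $(\rho+1)$-clean, and the head of its train is $\rho$-clean. Passing from $t$ to $t^{(1,0)}$ or $t^{(0,1)}$ covers a scaled distance of at most $2$. As $\rho$ is arbitrary, Lemma~\ref{lem:local}(c) yields admissible functions on arbitrarily large squares. By Lemma~\ref{lem:wang}, the set $W$ tiles the plane.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Theorem~\ref{th:density} gives the density bound and shows that (c) implies (a). Theorem~\ref{th:exist} shows that (a) implies (b). Finally, (b) implies (c), since one of the $m$ slots has density at least $1/m$.
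\end{proof}

\section{Conclusions}
We have shown that the decidability and periodicity of planar schedules end exactly where the tilings end. With $|N|$ slots both hold, and with $|N|+1$ slots both fail, already for neighborhoods in two rows.

The result has a consequence for finite networks. If $N$ is exact, then the small set $N+N$ already witnesses the optimality of the schedule~\cite{klw}. In contrast, no computable function of $N$ bounds the size of the smallest square of sensors witnessing $m(N)>|N|+1$, since such a bound would decide \textbf{Q1}.

Our prototiles are disconnected and extremely large, and Theorem~\ref{th:aperiodic} does not exhibit a specific one. We do not know whether \textbf{Q1} with one spare slot is decidable for polyominoes, nor how small a prototile as in Theorem~\ref{th:aperiodic} can be.

\begin{thebibliography}{99}

\bibitem{berger}
R.~Berger.
\newblock The undecidability of the domino problem.
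\newblock {\em Mem. Amer. Math. Soc.}, 66, 1966.

\bibitem{bha}
S.~Bhattacharya.
\newblock Periodicity and decidability of tilings of $\Z^2$.
\newblock {\em Amer. J. Math.}, 142(1):255--266, 2020.

\bibitem{burr}
S.A. Burr.
\newblock Some undecidable problems involving the edge-coloring and vertex-coloring of graphs.
\newblock {\em Discrete Math.}, 50:171--177, 1984.

\bibitem{dl3}
E.D. Demaine and S.~Langerman.
\newblock Tiling 3D space by (translates of) a single polycube is undecidable.
\newblock arXiv:2610.12392, 2026.

\bibitem{dl2}
E.D. Demaine and S.~Langerman.
\newblock Tiling the plane by a single disconnected polyomino is undecidable.
\newblock arXiv:2612.35666, 2026.

\bibitem{golomb}
S.W. Golomb.
\newblock Tiling with sets of polyominoes.
\newblock {\em J. Combin. Theory}, 9(1):60--71, 1970.

\bibitem{gt21}
R.~Greenfeld and T.~Tao.
\newblock The structure of translational tilings in $\Z^d$.
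\newblock {\em Discrete Analysis}, Paper No.~16, 2021.

\bibitem{gt23}
R.~Greenfeld and T.~Tao.
\newblock Undecidable translational tilings with only two tiles, or one nonabelian tile.
\newblock {\em Discrete Comput. Geom.}, 70(4):1652--1706, 2023.

\bibitem{klw}
A.~Klappenecker, H.~Lee, and J.L. Welch.
\newblock Scheduling sensors by tiling lattices.
\newblock arXiv:0806.1271, 2008.

\bibitem{openai}
OpenAI.
\newblock A translational tile with no fully periodic tiling in dimension three.
\newblock Preprint, github.com/openai/math, 2026.

\bibitem{shapiro}
H.D. Shapiro.
\newblock Theoretical limitations on the efficient use of parallel memories.
\newblock {\em IEEE Trans. Computers}, C-27(5):421--428, 1978.

\bibitem{wang}
H.~Wang.
\newblock Proving theorems by pattern recognition II.
\newblock {\em Bell System Tech. J.}, 40(1):1--41, 1961.

\bibitem{wvl}
H.A.G. Wijshoff and J.~van Leeuwen.
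\newblock Arbitrary versus periodic storage schemes and tessellations of the plane using one type of polyomino.
\newblock {\em Inform. and Control}, 62(1):1--25, 1984.

\bibitem{ys}
C.~Yang and J.~Shen.
\newblock Undecidability of tiling the plane by translations of two tiles.
\newblock arXiv:2612.28486, 2026.

\end{thebibliography}

\end{document}
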